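# Drag-Independent Paths for the Damped Double Integrator in 2D Obstacle Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Path-velocity decomposition fixes a path before it looks at the dynamics. This article asks how much time that must cost for a double integrator with quadratic drag and a Euclidean input bound. The agent moves from rest to rest among $N$ pairwise disjoint inflated convex polygons in the plane. If the inflation radius is small, the shortest path can lose an arbitrarily large factor, even around one obstacle. Nevertheless, every homotopy class contains a single path, with corners allowed, whose travel time is within a factor $8\sqrt2$ of the optimum of that class for all drag coefficients and input bounds at once. Within a class, restricting the length to $1+\varepsilon$ times the shortest costs a factor $O(\varepsilon^{-1/6})$ in drag-free travel time, and this exponent is sharp. Against the optimum over all classes, the best factor that a single path can guarantee is $\Theta(N^{1/3})$.

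*Index Terms*—time-optimal control, path-velocity decomposition, double integrator with drag, homotopy classes.

## I. Introduction

Many trajectory planners use path-velocity decomposition [1]: they choose a collision-free path and then a velocity profile on it. Chipade and Panagou [2] apply this method to the double integrator with quadratic drag (damped double integrator). They inflate the obstacles, find a shortest path on a $\mathcal C^1$ version of the tangent graph [3], and give analytical velocity profiles on that path. The drag coefficient enters only in the last step, so one path serves every vehicle. But heavy drag favors short paths, while light drag favors wide turns. We ask whether any path chosen without knowing the drag can be nearly fastest for every drag.

The optimal profile on a given path is well studied [4], but this leaves the choice of path open. The authors in [5], [6] approximate the full problem for given velocity and acceleration bounds, using a safety margin. The authors in [7] solve the planar problem exactly under componentwise bounds. A recent planner for convex obstacles [8] improves a feasible trajectory monotonically. In these methods the path depends on the dynamic bounds. We know of no earlier constant-factor guarantee for a path that is independent of them.

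The closest earlier work concerns bicriteria paths. The authors in [9] show that a simple polygon contains a path with at most twice the minimum number of links and at most $\sqrt2$ times the minimum length. The authors in [10] use the universal cover to optimize length and link number in a homotopy class, also under restricted orientations. We borrow the universal cover and the use of axis-parallel shortcuts from this literature. Travel time needs further ideas, because it depends on curvature at all scales and a fast path may have no straight part.

For rest-to-rest motion among disjoint inflated convex polygons, this article contributes:

1. a path in each homotopy class that is within a factor $8\sqrt2$ of the fastest in that class, for all drag coefficients and input bounds (Theorem 1);
2. the sharp worst-case trade-off within a class between length $1+\varepsilon$ and drag-free time $\Theta(\varepsilon^{-1/6})$, attained by a geometric modification of the shortest path (Theorem 2);
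3. the sharp worst-case order $N^{1/3}$ of the loss when the homotopy class must also be chosen without knowing the drag (Theorem 3).

### A. Organization

Section II states the problem. Section III separates travel time into two quantities that do not involve the drag. Sections IV, V and VI prove the three theorems, and Section VII concludes.

## II. Modeling and Problem Statement

As in [2], the agent obeys

$$\dot{\mathbf r}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf u-C_D\|\mathbf v\|\mathbf v,\qquad \|\mathbf u\|\le\bar u. \tag{1}$$

Starting from rest, its speed $v=\|\mathbf v\|$ never exceeds $\bar v=\sqrt{\bar u/C_D}$.

The obstacles $\bar{\mathcal O}_1,\dots,\bar{\mathcal O}_N$ are compact convex polygons inflated by a radius $\rho>0$. We assume that they are pairwise disjoint after inflation. The free space $\mathcal W$ is the complement of their interiors. The endpoints $\mathbf r_0\ne\mathbf r_f$ lie in the interior of $\mathcal W$.

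A *path* $P$ is a rectifiable curve in $\mathcal W$, with length $L(P)$. Its travel time $\tau(P)$ is the infimum of the durations of solutions of (1) that trace $P$ from rest to rest. The agent may stop on the way, so corners are allowed. Let $T(P)$ be the travel time when $C_D=0$ and $\bar u=1$.

The time $T$ is subadditive under concatenation. Without drag the speed is 1-Lipschitz in time, so

$$T(P)\ge 2\sqrt{L(P)}, \tag{2}$$

with equality for a segment. A $\mathcal C^{1,1}$ arc of length $\ell$ and curvature at most $\kappa$ satisfies

$$T\le 2\sqrt{\ell(1+\kappa\ell)}, \tag{3}$$

as one sees by using the tangential acceleration $\pm(1+\kappa\ell)^{-1}$.

Let $\mathcal H$ be either one homotopy class of paths from $\mathbf r_0$ to $\mathbf r_f$, or the set of all such paths. Write $L^*,T^*,\tau^*$ for the infima over $\mathcal H$, and $G$ for a shortest path in $\mathcal H$. As usual, $G$ is a $\mathcal C^1$ concatenation of finitely many segments and obstacle-boundary arcs of radius $\rho$.

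**Problem 1 (Drag-independent path).** Find $P\in\mathcal H$ with a small ratio

$$R(P)=\sup_{\bar u>0,\ C_D>0}\frac{\tau(P)}{\tau^*}.$$

The velocity profile on $P$ may depend on $\bar u$ and $C_D$, but $P$ may not. All constants below are absolute. In particular, they do not depend on $\rho$ or on the gaps between obstacles.

## III. Travel Time on a Given Path

We need two changes of the velocity profile. The first accounts for drag, and the second inserts stops.

**Lemma 1 (Effect of drag).** Every path satisfies

$$\max\left\{\frac{T(P)}{\sqrt{2\bar u}},\frac{L(P)}{\bar v}\right\}\le\tau(P)\le\frac{T(P)}{\sqrt{\bar u}}+\frac{L(P)}{\bar v}.$$

*Proof.* Rescale time so that $\bar u=1$. A solution of (1) has $v\le\bar v$, and hence $\|\dot{\mathbf v}\|\le2$. Slowing it by the factor $\sqrt2$ gives an admissible drag-free motion. This proves the lower bound.

Conversely, take a motion with $\|\dot{\mathbf v}\|\le1$ and run it on the new clock $d\sigma=(1+v/\bar v)\,dt$. Its duration increases by $L(P)/\bar v$. The new velocity is $\mu\mathbf v$, where $\mu=(1+v/\bar v)^{-1}$. The map $\mathbf v\mapsto\mu\mathbf v$ has a symmetric Jacobian with eigenvalues $\mu$ and $\mu^2$. Since $dt/d\sigma=\mu$, the new acceleration has norm at most $\mu^2$. The drag has norm $(\mu v/\bar v)^2=(1-\mu)^2$. The required input therefore has norm at most $\mu^2+(1-\mu)^2\le1$. ∎

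**Corollary 1.** For $P\in\mathcal H$,

$$\max\left\{\frac{L(P)}{L^*},\frac{T(P)}{\sqrt2\,T^*}\right\}\le R(P)\le\frac{L(P)}{L^*}+\sqrt2\,\frac{T(P)}{T^*}.$$

*Proof.* The upper bound is immediate from Lemma 1. For the lower bound, fix $\bar u=1$. Compare $P$ with $G$ as $C_D\to\infty$, and with a path whose time is close to $T^*$ as $C_D\to0$. ∎

Problem 1 thus asks for a path that is both short and fast without drag. The next lemma is in the spirit of the tracking and loop-elimination results of [7].

**Lemma 2 (Cost of stopping).** If $\|\ddot{\mathbf r}\|\le1$ on $[a,b]$, then the path traced on $[a,b]$ has $T\le b-a+v(a)+v(b)$.

*Proof.* Choose $p>v(a)$ and $q>v(b)$, and put

$$\lambda(t)=\min\left\{1-\frac{p^2}{(p+t-a)^2},\ 1-\frac{q^2}{(q+b-t)^2}\right\}.$$

On the clock $d\sigma=dt/\sqrt\lambda$, the velocity $\sqrt\lambda\,\dot{\mathbf r}$ vanishes at both ends. The acceleration is $\lambda\ddot{\mathbf r}+\frac12\dot\lambda\dot{\mathbf r}$. Since $v\le\min\{p+t-a,\ q+b-t\}$, we have $\frac12|\dot\lambda|v\le1-\lambda$. So the acceleration has norm at most 1. Finally,

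$$\int_0^\infty\left(\frac{p+s}{\sqrt{(p+s)^2-p^2}}-1\right)ds=p,$$

so the new duration is at most $b-a+p+q$. ∎

## IV. One Path for All Drag Coefficients

In this section and the next, $\mathcal H$ is a homotopy class. We identify its paths with their lifts to the universal cover of $\mathcal W$, chosen to have common endpoints.

Use coordinates $(x,y)$ in a frame rotated by an angle $\theta\in[0,\pi/2)$. Let $V_x(P)$ and $V_y(P)$ be the total variations of the coordinates along $P$.

A *vertical leaf* is a connected component of the preimage of a vertical line in the cover. Since $\mathcal W$ is closed, lying on the same leaf is a closed relation. If the line is tangent to no obstacle, each of its leaves is a properly embedded arc, ray or line in a simply connected surface. Such a leaf separates its two sides.

A path is *$x$-taut* if it never returns to a vertical leaf that it has left. Horizontal leaves and $y$-taut paths are defined in the same way.

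**Lemma 3 (Taut paths).** A path that minimizes $L$ or $V_x$ in $\mathcal H$ is $x$-taut. Conversely, an $x$-taut path minimizes $V_x$ if it has finitely many pieces, on each of which $x$ is constant or strictly monotone.

*Proof.* A subpath that leaves a leaf and returns can be replaced by a segment of the leaf. This strictly reduces both $L$ and $V_x$.

For the converse, let $P$ be such an $x$-taut path. For all but finitely many $c$, the points of $P$ with $x=c$ are crossings of distinct separating leaves. Each of these leaves is crossed once, so it separates the endpoints. Every path in $\mathcal H$ therefore meets the level $x=c$ at least as often as $P$ does. Integrating over $c$ proves the claim. ∎

In particular, $G$ minimizes both $V_x$ and $V_y$. We now construct a fast path with the same property.

**Lemma 4 (Fast taut path).** There is a function $S(\theta)\ge0$, with mean at most $2.3\,T^*$ on $[0,\pi/2)$, such that the following holds for almost every $\theta$. Some $Q\in\mathcal H$ minimizes both $V_x$ and $V_y$ and consists of finitely many pieces with

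$$\sum_{\text{pieces}}T\le3S(\theta).$$

Each piece is an axis-parallel segment or is strictly monotone in both coordinates.

*Proof.* *Step 1: A polynomial motion.* We claim that $\mathcal H$ contains the path of a polynomial rest-to-rest motion $\mathbf r$ with $\|\ddot{\mathbf r}\|\le1$ and duration $D\le1.01\,T^*$.

Start from a nearly optimal drag-free motion. Choose a smooth compactly supported field $X$ that vanishes at the endpoints and equals $\mathbf z-\mathbf c_j$ near $\bar{\mathcal O}_j$, where $\mathbf c_j$ is an interior point of that obstacle. For small $\delta>0$, the map $\mathbf z\mapsto\mathbf z+\delta X(\mathbf z)$ moves the motion into the interior of $\mathcal W$. It changes the acceleration by an amount that tends to zero with $\delta$.

Now approximate the acceleration in $L^1$ by a polynomial with almost the same uniform bound. Integrate twice, and restore the end conditions with a small cubic. A slight uniform slowdown proves the claim.

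*Step 2: Monotone arcs.* For almost every $\theta$, the finitely many zeros of $\dot x\dot y$ cut $\mathbf r$ into arcs that are strictly monotone in both coordinates. For an arc $A$ traced on $[a,b]$, put

$$S_A=b-a+v(a)+v(b),\qquad S(\theta)=\sum_A S_A.$$

The speed is 1-Lipschitz, so the expression defining $S_A$ does not increase on subintervals. By Lemma 2, every subarc of $A$ has $T\le S_A$. By (2), $L(A)\le S_A^2/4$.

Let $\psi$ be the heading of $\mathbf r$, so that $v|\dot\psi|\le1$. A cut at positive speed occurs exactly when $\psi\equiv\theta\pmod{\pi/2}$. By change of variables, the mean of $S$ is

$$D+\frac4\pi\int_0^D v|\dot\psi|\,dt\le\left(1+\frac4\pi\right)D\le2.3\,T^*.$$

*Step 3: Two rounds of shortcuts.* Follow the current piece up to its first point whose vertical leaf meets a later piece. Move along that leaf to the last point of the path on it, and resume from there. A junction is assigned to the piece that follows it, and the final piece is followed to its end.

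Each shortcut advances to a later piece, so the procedure terminates. A leaf that has been left is never visited again. By Lemma 3, the result minimizes $V_x$.

Its nondegenerate pieces are subarcs of $\mathbf r$ and vertical segments. All are strictly monotone in $y$, so we can repeat the procedure with horizontal leaves. The resulting path $Q$ minimizes $V_y$. It still minimizes $V_x$, because replacing a subpath by a segment cannot increase $V_x$.

*Step 4: Cost.* Each original arc $A$ keeps at most one subarc, which costs at most $S_A$. In each round it loses at most two subarcs, each to a single shortcut.

A shortcut is no longer than the total length of the subarcs of $\mathbf r$ that it removes. This also holds in the second round, because vertical segments have no horizontal displacement. Trimming a vertical segment only lowers its cost.

A segment of length $d\le\sum d_i$ costs $2\sqrt d\le\sum2\sqrt{d_i}$. We may therefore charge $2\sqrt{d_i}$ to each removed subarc of length $d_i$. By the Cauchy–Schwarz inequality, the charge to $A$ is at most $2\sqrt{4L(A)}\le2S_A$. The total cost is at most $3S(\theta)$. ∎

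**Theorem 1.** Every homotopy class contains a path $Q$ with

$$L(Q)\le\sqrt2\,L^*,\qquad T(Q)\le7\,T^*,\qquad R(Q)\le8\sqrt2,$$

where all optima are taken within that class.

*Proof.* Apply Lemma 4 at an angle with $S(\theta)\le2.3\,T^*$. Then $T(Q)\le7T^*$, and

$$L(Q)\le V_x(Q)+V_y(Q)\le V_x(G)+V_y(G)\le\sqrt2\,L^*.$$

Corollary 1 gives the bound on $R$. ∎

## V. Near-Shortest Paths with Small Travel Time

Under heavy drag, length dominates the travel time. We therefore seek to replace the length factor $\sqrt2$ by $1+\varepsilon$. The construction below uses only $G$ and the obstacles. A fast trajectory appears only in its analysis.

Choose $\theta$ so that no segment of $G$ is parallel to an axis. The points of $G$ with an axis-parallel tangent are its *turning points*. They lie inside circular arcs, and they cut $G$ into *stretches* that are monotone in both coordinates. After a further rotation by an odd multiple of $\pi/4$, a stretch is the graph of a function $g(\xi)$ with

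$$|g'|\le1,\qquad |g''|\le3/\rho.$$

A *guide* on an interval $I$ is a $\mathcal C^{1,1}$ function $f$ with

$$|f'|\le1,\qquad |f''|\le1/|I|,$$

such that the region between the graphs of $f$ and $g$ over $I$ lies in $\mathcal W$. For fixed $I$, these are linear inequality constraints on $f$. A guide restricts to a guide on every subinterval. If $|I|\le\rho/3$, then $g$ itself is a guide.

The next proof uses the Moreau envelope. Its smoothing effect on semiconvex functions is classical [11].

**Lemma 5 (Smoothing).** Let $f$ be a guide on $I$, and let $k\ge15$ be an integer. There is a continuous function $h$ between $f$ and $g$, equal to $g$ at the ends of $I$, whose graph satisfies

$$L(h)\le L(g|_I)+3320\,k^{-3}|I|,\qquad T(h)\le336\sqrt{k|I|}.$$

*Proof.* Scale the plane so that $I=[0,1]$.

*Step 1: Convexity.* The function $g$ is concave on every interval where $f>g$. Otherwise it would dip below a short chord lying under $f$, and this chord would shorten $G$ within $\mathcal H$. Likewise, $g$ is convex where $f<g$.

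Put $w=|f-g|$. The function $w+\xi^2/2$ is locally convex where $w>0$. At a zero of $w$, the tangent to $\xi^2/2$ supports it from below. It has a local supporting line at every interior point, so it is convex.

Since $|w'|\le2$, the almost-everywhere second derivative satisfies $\int(w''+1)\le5$, and hence $\int|w''|\le6$. Also $|g''|\le|f''|+|w''|$ almost everywhere, so $\int|g''|\le7$. We can therefore split $I$ into $8k$ intervals $J$ with

$$\int_J(1+|g''|)\le1/k.$$

Fix one of them, $J=[\alpha,\beta]$, and put $m=g'(\alpha)$. Then $|J|\le1/k$ and $|g'-m|\le1/k$ on $J$.

*Step 2: A nearly parallel guide.* If $|f'-m|\le1/k$ somewhere on $J$, set $F=f$. Otherwise $f'-m$ has a constant sign $\sigma$, and $f-g$ is strictly monotone. In that case let $\xi_0$ minimize $|f-g|$ on $J$, and set

$$F(\xi)=g(\xi_0)+(m+\sigma/k)(\xi-\xi_0).$$

In both cases $F$ lies between $f$ and $g$, with $|F'-m|\le2/k$ and $|F''|\le1$. Thus $W=|F-g|$ is $(3/k)$-Lipschitz. As in Step 1, $W+\xi^2/2$ is convex on $J$.

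*Step 3: The envelope.* Define

$$E(\xi)=\min_{\zeta\in J}\left\{W(\zeta)+\frac k2(\xi-\zeta)^2\right\}.$$

The objective is $(k-1)$-strongly convex. Its minimizer $\zeta(\xi)$ is therefore unique, nondecreasing and $k/(k-1)$-Lipschitz, and $E'=k(\xi-\zeta(\xi))$. Together with the Lipschitz bound on $W$, this gives

$$0\le E\le W,\qquad W-E\le5k^{-3},\qquad |E'|\le3/k,\qquad -2\le E''\le k.$$

At a zero of $W$, the minimizer is $\xi$ itself, so $E=E'=0$. Consequently

$$H=F+\operatorname{sgn}(g-F)\,E$$

is $\mathcal C^{1,1}$, even where $F$ crosses $g$. It lies between $F$ and $g$. Using $|E''|\le E''+4$ for the last estimate, we obtain

$$|H-g|\le\frac5{k^3},\qquad |H'-m|\le\frac5k,\qquad |H''|\le k+1,\qquad \int_J|H''|\le\frac{11}k.$$

*Step 4: The endpoints.* Consider the parallelogram with opposite vertices $(\alpha,g(\alpha))$ and $(\beta,g(\beta))$ and side slopes $m\pm6/k$. Its lower and upper boundaries satisfy $U_-\le g\le U_+$. Set

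$$h=\min\{U_+,\max\{U_-,H\}\}.$$

Then $h$ lies between $H$ and $g$, and it equals $g$ at $\alpha$ and $\beta$. The graph of $H$ meets each side at most once. Counting the two other vertices of the parallelogram, $h$ has at most six corners. Each slope jump is at most $12/k$, so the total variation of $h'$ on $J$ is at most $83/k$.

*Step 5: Length and time.* The function $\phi(p)=\sqrt{1+p^2}$ is convex, and $\phi'$ is 1-Lipschitz. Integration by parts gives

$$\int_J\bigl(\phi(h')-\phi(g')\bigr)\le\int_J\phi'(h')(h'-g')=-\int_J(h-g)\,d\phi'(h')\le\frac{415}{k^4}.$$

The graph of $h$ over $J$ consists of at most seven $\mathcal C^{1,1}$ arcs. Each has length at most $2/k$ and curvature at most $k+1$. By (3), each costs at most $6/\sqrt k$. Summing over the $8k$ intervals proves both bounds. ∎

---

**Algorithm 1: Modification of the shortest path**

**Input:** $G$, $\varepsilon\in(0,1]$, $\theta$.

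1. Set $k=\lceil15\,\varepsilon^{-1/3}\rceil$, and cut $G$ into stretches.
2. For each stretch, given as a graph over $[a,b]$, set $\alpha=a$. While $\alpha<b$:
   - find the largest $\beta\le b$ for which $I=[\alpha,\beta]$ has a guide;
   - replace $g$ on $I$ by the function $h$ of Lemma 5;
   - set $\alpha=\beta$.
3. Return the concatenation $P$ of the resulting graphs.

---

The largest $\beta$ exists by the Arzelà–Ascoli theorem, since a guide can be translated toward $g$ until the graphs touch. Each step advances by at least $\rho/3$ or ends a stretch, so the algorithm terminates. Linear interpolation between $g$ and $h$ shows that $P\in\mathcal H$.

**Lemma 6 (Greedy intervals).** For almost every $\theta$, the intervals of Algorithm 1 satisfy $\sum_I\sqrt{|I|}\le36\,S(\theta)$.

*Proof.* Let $Q$ be the path of Lemma 4.

*Step 1: $Q$ visits the turning points.* Let $\mathbf p$ be a turning point of $G$, say a local maximum of $x$. For $c$ slightly below $x(\mathbf p)$, the path $G$ crosses the level $x=c$ at two points of the obstacle boundary near $\mathbf p$. The leaf of one runs upward, and the leaf of the other runs downward. The path $G$ crosses each only once, so both separate the endpoints and meet $Q$.

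Letting $c\uparrow x(\mathbf p)$, we find that $Q$ meets the leaf of $\mathbf p$ both weakly above and weakly below $\mathbf p$. Since $Q$ is $x$-taut, it passes through $\mathbf p$.

Subpaths of $Q$ and $G$ also minimize $V_x$ and $V_y$ between their endpoints. The two paths thus reach each turning point with the same accumulated variations. It follows that $Q$ visits these points in the same order as $G$, and is monotone in both coordinates between consecutive ones. Call these portions $Q_i$.

An $x$-turning point is a weak local extremum of $x$ along $Q$. It can be interior to a piece of $Q$ only if that piece is a vertical segment. Such a segment contains at most one of them, because $G$ meets a leaf at most once. The same holds for $y$. Splitting a segment in two increases its cost by at most a factor $\sqrt2$. Hence

$$\sum_iT(Q_i)\le3\sqrt2\,S(\theta). \tag{4}$$

*Step 2: $Q_i$ supplies guides.* In the coordinates of the corresponding stretch, $Q_i$ is the graph of a 1-Lipschitz function $f$. The loop formed by the graphs of $f$ and $g$ winds once around every point strictly between them. This loop is contractible in $\mathcal W$, so all such points lie in $\mathcal W$.

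Take a drag-free rest-to-rest motion on $Q_i$ of duration $D_i\le2T(Q_i)$. Divide it into time steps. A step that starts at speed $v$ lasts $\Delta=\max\{v,\sqrt\rho\}/8$, except that the last step may be truncated. Let $I'$ be the $\xi$-interval covered by a step. Then $|I'|\le9\Delta^2$.

If $v<\sqrt\rho$, then $|I'|\le9\rho/64$, so $g$ is a guide on $I'$. If $v\ge\sqrt\rho$, the speed stays at least $7v/8$, and the curvature is at most $64/(49v^2)$. Then

$$|f''|\,|I'|\le2\sqrt2\cdot\frac{64}{49v^2}\cdot\frac{9v^2}{64}<1,$$

so $f$ is a guide on $I'$.

A truncated step of duration $\Delta'$ ends at rest, so it has $|I'|\le\Delta'^2/2$. We have thus partitioned the stretch into intervals with guides, such that $\sum\sqrt{|I'|}\le3D_i$.

*Step 3: Comparison.* A greedy step that starts inside $I'$ reaches at least the end of $I'$. So each $I'$ has at most one greedy breakpoint in its interior. Inserting these breakpoints multiplies $\sum\sqrt{|I'|}$ by at most $\sqrt2$. Deleting the other breakpoints can only decrease the sum. By (4),

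$$\sum_I\sqrt{|I|}\le3\sqrt2\sum_iD_i\le36\,S(\theta).\qquad∎$$

**Theorem 2.** There are absolute constants $K,c>0$ such that, for every $\varepsilon\in(0,1]$:

(a) In every homotopy class, and for a set of angles $\theta$ of at least half the total measure, Algorithm 1 returns a path with
$$L(P)\le(1+\varepsilon)L^*,\qquad T(P)\le K\varepsilon^{-1/6}T^*.$$

(b) There is a homotopy class around one obstacle, whose shape and inflation radius depend on $\varepsilon$, in which every path with $L(P)\le(1+\varepsilon)L^*$ has $T(P)\ge c\,\varepsilon^{-1/6}T^*$.

*Proof.* (a) We have $\sum|I|\le L^*$ and $3320k^{-3}\le\varepsilon$, so Lemma 5 gives the length bound. By Markov's inequality, $S(\theta)\le4.6\,T^*$ for at least half the angles. For almost all of these, Lemmas 5 and 6 give $T(P)=O(\sqrt k\,T^*)$.

(b) Put $n=\lfloor\varepsilon^{-1/3}/60\rfloor$. We may assume $n\ge2$, since the other cases follow by decreasing $c$. Define

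$$\mathbf q_j=\left(\frac jn,\ \frac12-\frac{j^2}{2n^2}\right),\qquad -n\le j\le n.$$

Take $\mathbf r_0=\mathbf q_{-n}$ and $\mathbf r_f=\mathbf q_n$. The polygon is the convex hull of $(0,-10)$ and the points $\mathbf q_j$ with $|j|<n$. Let $\mathcal H$ be the class passing above it.

Let $\Lambda\le2\sqrt2$ be the length of the chain $\mathbf q_{-n},\dots,\mathbf q_n$. Choose $\rho<1/(10n)$ so small that $L^*\le\Lambda+\varepsilon\le3$. The three-segment path through $(-1,1)$ and $(1,1)$ has length 4 and shows that $T^*\le7$.

Consider a drag-free rest-to-rest motion on a path $P\in\mathcal H$ with $L(P)\le(1+\varepsilon)L^*\le\Lambda+4\varepsilon$. Its speed satisfies $v^2\le L(P)\le4$. The vertical leaves crossed by $G$ above the points $\mathbf q_j$, $|j|<n$, separate the endpoints in order. The motion therefore first meets them at increasing times $t_j$, at points $\mathbf q_j+(0,h_j)$ with $h_j\ge0$. Let $t_{-n}$ and $t_n$ be the initial and final times.

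Let $\mathbf e_j$ be the unit vector from $\mathbf q_{j-1}$ to $\mathbf q_j$. Its second coordinate decreases with $j$, so summation by parts gives

$$\sum_j\mathbf e_j\cdot\bigl(\mathbf r(t_j)-\mathbf r(t_{j-1})\bigr)\ge\Lambda.$$

Let $\mathbf t$ be the unit tangent, and let $P_j$ be the part of $P$ traced on $[t_{j-1},t_j]$. Since $1-\mathbf t\cdot\mathbf e_j=\frac12\|\mathbf t-\mathbf e_j\|^2$,

$$\frac12\sum_j\int_{P_j}\|\mathbf t-\mathbf e_j\|^2\,ds\le4\varepsilon. \tag{5}$$

Call an index $|j|<n$ *fast* if $v(t_j)\ge n^{-1/2}$. For a fast index, consider the two time intervals of length $v(t_j)/(100n)$ on either side of $t_j$. Each covers a distance between $1/(200n^2)$ and $0.08/n$. Every $P_j$ has length at least $1/n$, so these intervals lie in the adjacent parts and do not overlap for different indices.

On these two intervals, $\mathbf t$ stays within $0.02/n$ of $\mathbf t(t_j)$. Also $\|\mathbf e_j-\mathbf e_{j+1}\|\ge0.4/n$. On at least one of the two, the integrand in (5) is therefore at least $(0.1/n)^2$. Each fast index thus contributes at least $1/(40000n^4)$ to the left side of (5).

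If $n$ indices were fast, they would contribute at least $5.4\,\varepsilon$, contradicting (5). So at least $n$ of the $2n-1$ indices are not fast. After each of these, covering the next distance $1/n$ takes time at least $(\sqrt3-1)/\sqrt n$. Hence

$$T(P)\ge0.7\sqrt n\ge0.1\sqrt n\,T^*.\qquad∎$$

**Corollary 2.** For $\bar u=C_D=1$ and one obstacle with a small inflation radius, the shortest path can be slower than the optimum by an arbitrarily large factor, whatever its velocity profile. Moreover, the bound $8\sqrt2$ in Theorem 1 cannot be replaced by a number arbitrarily close to 1.

*Proof.* In the example above, a path outside $\mathcal H$ passes below the obstacle and has length more than 20. So $G$ is globally shortest. Lemma 1 gives $\tau(G)\ge0.7\sqrt{n/2}$ and $\tau^*\le11$.

For the second claim, fix $\varepsilon\le1$ with $c\,\varepsilon^{-1/6}\ge2\sqrt2$. Corollary 1 and Theorem 2(b) then give $R(P)\ge1+\varepsilon$ for every $P\in\mathcal H$. ∎

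## VI. Choice of the Homotopy Class

Now let $\mathcal H$ be the set of all paths from $\mathbf r_0$ to $\mathbf r_f$. We use the following result of [12]: any $N\ge3$ pairwise disjoint compact convex sets in the plane can be covered, one each, by $N$ non-overlapping convex polygons with at most $6N-9$ sides in total.

**Theorem 3.** Among $N\ge1$ pairwise disjoint inflated convex polygons, some path has $R(P)=O(N^{1/3})$, where the optimum is taken over all homotopy classes. There are environments with at most $N$ such obstacles in which every path has $R(P)=\Omega(N^{1/3})$.

*Proof.* *Upper bound.* We may assume $N\ge3$ by adding distant sets when applying [12]. Between its first and last contact with an obstacle, $G$ follows the boundary of that obstacle. Otherwise nearest-point projection onto the obstacle would give a shorter free path. So $G$ consists of at most $N$ boundary arcs and $N+1$ connecting segments.

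Cut each boundary arc into at most four subarcs, each turning by at most $\pi/2$. Intersect the covering polygon of that obstacle with its supporting half-planes at the ends of these subarcs. Replace each subarc by the corresponding part of the boundary of the new polygon.

The replacement is free, because the covering polygons do not overlap. It is a convex chain inside the triangle formed by the chord and the two end tangents. Its length is therefore at most $\sqrt2$ times that of the chord. We obtain a path $A$ with $O(N)$ segments and $L(A)\le\sqrt2L^*$. By the Cauchy–Schwarz inequality, $T(A)=O(\sqrt{NL^*})$.

Let $B$ be a path with $T(B)\le2T^*$. By (2), $L(B)\le(T^*)^2$. With $z=(T^*)^2/L^*$, Corollary 1 gives

$$R(A)=O\bigl(1+\sqrt{N/z}\bigr),\qquad R(B)\le z+2\sqrt2.$$

Choose $A$ if $z\ge N^{1/3}$, and choose $B$ otherwise.

*Lower bound.* Since $R\ge1$, it suffices to treat large $N$. Put $n=\lfloor N/2\rfloor$, $\rho=1/10$, $\mathbf r_0=(0,0)$ and $\mathbf r_f=(n+1,0)$. For $j=1,\dots,n$, center a wall of width $1/5$ on the line $x=j$. It covers $|y|\le n^{4/3}$ except for the gate $1<(-1)^jy<2$. Each wall consists of two rectangles.

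Passing through the gates gives $L^*=O(n)$. Going around all the walls with three segments gives $T^*=O(n^{2/3})$.

If $L(P)\ge n^{4/3}$, then $L(P)/L^*=\Omega(n^{1/3})$. Otherwise, a drag-free motion on $P$ first meets each line $x=j$ in its gate, at a time $t_j$. The value $y(t_{j+1})$ differs by at least 2 from the linear interpolation in time of $y(t_j)$ and $y(t_{j+2})$. Since $|\ddot y|\le1$, that difference is at most $(t_{j+2}-t_j)^2/8$. Thus $t_{j+2}-t_j\ge4$, and $T(P)/T^*=\Omega(n^{1/3})$. Corollary 1 completes the proof in both cases. ∎

**Remark 1.** Theorem 1 fails in three dimensions. Extend the rectangles above to boxes with $|z|\le n^{4/3}$, where $z$ now denotes the third coordinate. The free space is then simply connected, and the same argument gives $R=\Omega(N^{1/3})$ in its only homotopy class.

## VII. Conclusion

For rest-to-rest motion among disjoint inflated convex polygons, the path within a homotopy class can be fixed before the drag is known, at a constant-factor cost in time. The shortest path does not have this guarantee. Staying within $1+\varepsilon$ of its length costs a worst-case factor $\Theta(\varepsilon^{-1/6})$ in drag-free time. Fixing the homotopy class in advance as well costs a worst-case factor $\Theta(N^{1/3})$.

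The constructed paths have corners at which the agent stops. We have not optimized the constants or bounded the running time of Algorithm 1. The best constant in Theorem 1 remains open, as does the question of whether a drag-free optimal path always has a bounded ratio within its class.

## References

[1] K. Kant and S. W. Zucker, "Toward efficient trajectory planning: The path-velocity decomposition," *Int. J. Robotics Research*, vol. 5, 1986.

[2] V. S. Chipade and D. Panagou, "Approximate time-optimal trajectories for damped double integrator in 2D obstacle environments under bounded inputs," arXiv:2007.05155, 2020.

[3] Y.-H. Liu and S. Arimoto, "Path planning using a tangent graph for mobile robots among polygonal and curved obstacles," *Int. J. Robotics Research*, vol. 11, 1992.

[4] T. Kunz and M. Stilman, "Time-optimal trajectory generation for path following with bounded acceleration and velocity," in *Robotics: Science and Systems*, 2012.

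[5] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[6] J. H. Reif and S. R. Tate, "Approximate kinodynamic planning using $L_2$-norm dynamic bounds," *Computers & Mathematics with Applications*, vol. 27, 1994.

[7] J. Canny, A. Rege, and J. Reif, "An exact algorithm for kinodynamic planning in the plane," *Discrete & Computational Geometry*, vol. 6, 1991.

[8] P. Werner, T. Marcucci, and D. Rus, "Biconvex optimization for smooth minimum-time trajectories around convex obstacles," arXiv:2608.02834, 2026.

[9] E. M. Arkin, J. S. B. Mitchell, and C. D. Piatko, "Bicriteria shortest path problems in the plane," in *Proc. 3rd Canadian Conf. Computational Geometry*, pp. 153–156, 1991.

[10] J. Hershberger and J. Snoeyink, "Computing minimum length paths of a given homotopy class," *Computational Geometry*, vol. 4, 1994.

[11] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Mathematics*, vol. 55, 1986.

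[12] H. Edelsbrunner, A. D. Robison, and X. Shen, "Covering convex sets with non-overlapping polygons," *Discrete Mathematics*, vol. 81, pp. 153–164, 1990.
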